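# What Can Learned Codebooks Do for Dense Top-$k$ Retrieval? Nearly Matching Bounds for Large $k$ When Only Documents Are Quantized

Claude

*Autonomous unpublished manuscript*

## Abstract

We study embeddings of $N$ documents in which every $k$-subset is the top-$k$ result of some query. Okajima and Yoshida showed that $Bd=\Omega(k\ln(N/k))$ when documents and queries both have $d$ coordinates of $B$ bits, and asked for bounds specific to learned codebooks. We give such bounds when only the documents are quantized. In this model a uniform grid still needs $d=\Omega(k\ln(N/k)/(B+\ln k))$. For a learned scalar codebook, we prove that the corpus-dependent term falls exponentially in $B$: whenever $k\ge 2^{15B}$, dimension
$$O_\varepsilon\big(k+k\ln(N/k)/2^{(1-\varepsilon)B}\big)$$
suffices for every $\varepsilon\in(0,1]$. This is optimal up to a factor $O_\varepsilon(2^{\varepsilon B}\ln k)$. In particular, if $k\ge(\log_2N)^{30}$, then $(1+\varepsilon)\log_2\log_2N$ bits per document coordinate recover the dimension $O(k)$ of real embeddings. If also $\ln k=(\ln N)^{o(1)}$, the leading constant $1$ is optimal, and a uniform grid needs $\Omega(\ln N)$ bits. The queries in our construction use $(k\ln N)^{O(1)}$ bits.

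## 1 Introduction

A dense retriever stores one vector per document and ranks the documents by their inner products with a query vector. One measure of its capacity is the least dimension at which all $\binom Nk$ sets of $k$ documents can occur as top-$k$ results. With real coordinates, this dimension is $\Theta(k)$ however large the corpus is [20, 21].

Okajima and Yoshida [17] examined what remains of this bound after quantization. If documents and queries come from an alphabet of $2^{Bd}$ vectors, then $Bd=\Omega(k\ln(N/k))$. Dimension $O(k)$ therefore costs $\Omega(\ln(N/k))$ bits per coordinate. They refined this for uniform grids and left bounds for learned codebooks and product quantization as an open direction.

Their bound is forced by the queries alone, because different answer sets need different query vectors. The memory of a retrieval system, however, is spent on the documents, and systems commonly compress these while keeping the query at higher precision [10, 23]. It is then unclear whether a document must store $k\ln(N/k)$ bits, and whether the position of the $2^B$ levels matters. The standard constructions suggest that nothing changes. Random binary vectors use dimension $O(k\ln(N/k))$ with one bit per coordinate, and the moment curve uses dimension $2k$ with $N$ levels per coordinate.

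**Contributions.** We show that the position of the levels matters exponentially when only documents are quantized.

1. By an elementary count, a uniform grid needs dimension $\Omega(k\ln(N/k)/(B+\ln k))$. A learned scalar code needs $\Omega(k\ln(N/k)/(2^B\ln k))$ coordinates, and a product code needs that many blocks (Theorem 1).
2. Our main result is that the exponential dependence on $B$ is attained. For $k\ge2^{15B}$, a single shared scalar codebook reaches the lower bound, or the floor $k-1$, up to a factor $2^{O(\sqrt B)}\ln k$ (Theorem 2).
3. For $k\ge(\log_2N)^{30}$ and $\ln k=(\ln N)^{o(1)}$, the document precision at which dimension $O(k)$ becomes possible is $\log_2\log_2N$ to first order. Uniform grids need exponentially more (Corollary 1).

## 2 Related Work

**Dimension and retrieval capacity.** The $O(k)$ constructions of Weller et al. [21] and Wang et al. [20] use the moment curve, as in Alon, Frankl and Rödl [1]. Bangachev et al. [2] show that the largest possible margin requires and is achieved in dimension $\Theta(k\ln(N/k))$. They also obtain inverse-polynomial margins in dimension $O(k^2)$. A margin lets one round documents and queries together, so this route cannot pass the bound of [17].

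**Neighborly polytopes and sparse recovery.** Retrieving every small set is closely related to neighborliness and to the recovery of nonnegative sparse vectors [5]. Random binary matrices [15, 16] and expanders [3, 14] give such configurations in dimension $O(k\ln(N/k))$. Our lower bound is the distinct-sums argument from coin weighing [6].

**Quantization of vector embeddings.** Product quantization stores one codeword index for each block of coordinates. In its asymmetric form, it scores these codes against an uncompressed query [10]. A learned scalar quantizer is the case of blocks of size one. Zhou et al. [23] study the trade-off between dimension and document precision empirically.

**Tools.** Our auxiliary lemmas adapt known ideas.

- Squares of functions are the usual certificates of neighborliness [2, 13]. We shorten their entries with the modular powering of Parvaresh–Vardy codes [8, 18].
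- Sparse matrices with randomly perturbed entries appear in [14].
- Separating scales before projecting is familiar from neighborly cubical polytopes [12], and following heavy nodes in a tree is familiar from streaming and sparse recovery [4, 7].
- Lemma 4 applies the transpose of a batch code [9], of the high-girth kind in [19], on a Wenger graph [22].

The new ingredients are the layered construction of Proposition 2 and its combination with batch codes, which turns codebook size into numerical precision.

## 3 Problem Setup

Throughout, $k\ge2$, $N\ge2k$ and $B\ge1$ are integers, and $M=\binom Nk$. We write $\ln$ for the natural logarithm and $\log$ for the binary one.

**Definition 1 (Perfect retrieval).** Vectors $u_1,\dots,u_N\in\mathbb R^d$ *support top-$k$ retrieval* if for every $S\subseteq[N]$ with $|S|=k$ there is $v_S\in\mathbb R^d$ with
$$\min_{i\in S}u_i\cdot v_S>\max_{i\notin S}u_i\cdot v_S .$$

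This is the requirement of [17], except that the queries need not belong to the document alphabet.

**Definition 2 (Document quantizers).** The documents form a *$B$-bit product code with $m$ blocks* if the coordinates can be partitioned into $m$ blocks so that the documents have at most $2^B$ distinct restrictions to each block. The code is a *learned scalar code* if every block is a single coordinate. It is *uniform* if, in addition, the values of each coordinate lie in an arithmetic progression of $2^B$ terms.

Let $d_{\rm learn}(N,k,B)$ and $d_{\rm unif}(N,k,B)$ be the least dimensions in which codes of the last two kinds support top-$k$ retrieval. "Learned" means only that the levels may be chosen freely. We make no claim about training algorithms.

## 4 A Counting Bound for Quantized Documents

We can no longer count queries, so we count sums of documents. All proofs are in Appendix A.

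**Proposition 1 (Distinct sums).** If $u_1,\dots,u_N$ support top-$k$ retrieval, then the $M$ vectors $\sum_{i\in S}u_i$ with $|S|=k$ are distinct.

**Theorem 1 (Impossibility for quantized documents).** Suppose that the documents support top-$k$ retrieval in dimension $d$. Then $d\ge k-1$, and the following hold.

(i) If they form a $B$-bit product code with $m$ blocks, then
$$m\ \ge\ \frac{k\ln(N/k)}{(2^B-1)\ln(k+1)} .$$
In particular, the right side is a lower bound on $d_{\rm learn}(N,k,B)$.

(ii) If they form a uniform $B$-bit code, then
$$d\ \ge\ \frac{k\ln(N/k)}{\ln\big(k(2^B-1)+1\big)} .$$

Bound (i) is far smaller than bound (ii), and for scalar codes one might expect it to be loose. Generic levels readily make all the sums distinct, whereas retrieval requires every sum to be a vertex of the convex hull of all of them.

## 5 Learned Scalar Codebooks

Bound (i) is nevertheless close to the truth.

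**Theorem 2 (Exponential gain).** There is an absolute constant $C$ such that, for all $0<\varepsilon\le1$, $B\ge1$, $k\ge2^{15B}$ and $N\ge2k$,
$$d_{\rm learn}(N,k,B)\ \le\ C^{1/\varepsilon}\left(k+\frac{k\ln(N/k)}{2^{(1-\varepsilon)B}}\right).$$
This bound is achieved by an embedding with the following properties.

(i) All coordinates share one codebook, which consists of zero and powers of two with exponents at most $k^{O(1)}$.

(ii) All document vectors are coordinate permutations of one vector.

(iii) The queries are integer vectors with $(k\ln N)^{O(1)}$ bits.

By (ii), one rescaling of the codebook puts every document on the unit sphere. The theorem therefore also holds for cosine similarity and Euclidean distance. Taking $\varepsilon=B^{-1/2}$ and comparing with Theorem 1 gives, for $k\ge2^{15B}$,
$$\Omega\!\left(k+\frac{k\ln(N/k)}{2^B\ln k}\right)\ \le\ d_{\rm learn}(N,k,B)\ \le\ 2^{O(\sqrt B)}\left(k+\frac{k\ln(N/k)}{2^B}\right).$$

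**Corollary 1 (Precision needed for dimension $O(k)$).** Fix $0<\varepsilon<1$, and let $N\to\infty$ with $(\log N)^{30}\le k\le N/2$.

(i) If $B=\lfloor(1+\varepsilon)\log\log N\rfloor$, then $d_{\rm learn}=O_\varepsilon(k)$.

Suppose in addition that $\ln k=(\ln N)^{o(1)}$.

(ii) If $B\le(1-\varepsilon)\log\log N$, then $d_{\rm learn}/k\to\infty$.

(iii) If $d_{\rm unif}=O(k)$, then $B=\Omega(\ln N)$.

**Idea of the construction.** Hashing reduces the problem to $k2^h$ documents, which we place at the leaves of $k$ binary trees of depth $h$. We attach layers of features to the nodes and give the layers rapidly decreasing weights.

Fix an answer set. Once a subtree meets this set in few branches, an early layer controls the subtree and its later features are negligible. A long unbranched path would still be expensive, but the features are additive, so the path is charged only once. As a result, only $O(k)$ features matter for each answer set, and a sparse projection to $O(k)$ dimensions preserves them.

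The projected documents are sparse, but their entries have $h^{1+\varepsilon}$ digits. A batch code spreads these digits over different coordinates, at the cost of a constant factor in dimension. Each stored entry is then zero or a single place value, so about $h^{1+\varepsilon}$ levels suffice.

## 6 Relation to prior work

**Reconciliation with the $\Omega(k\ln N)$ bound.** Theorem 2 is consistent with [17]. Our queries still carry at least $\log M$ bits, as they must. The theorem shows that this cost need not be paid again for every stored document.

**Storage.** Take $k\ge2^{15}$, $B=\lfloor\frac1{15}\log k\rfloor$ and $\varepsilon=1/32$. Theorem 2 gives
$$Bd=O\big(k\ln k+k^{15/16}\ln(N/k)\big)$$
bits per document. By Theorem 1(ii), a uniform code has $Bd=\Omega(k\ln(N/k)/\ln k)$ at every precision. For sufficiently large corpora, free choice of the levels thus saves a power of $k$ in storage.

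**Product quantization.** Large blocks reach Theorem 1(i) easily. Apply Lemma 5 below to an identity matrix with $h=6$, and cut each one-hot vector into blocks of at most $2^B-1$ coordinates. This gives a product code with $O((1+k/2^B)\ln(N/k))$ blocks, but its dimension is of order $k\ln(N/k)$. In the range of Theorem 2, blocks of dimension one do almost as well, until the floor $k-1$ is reached.

## 7 Numerical Illustration

The table evaluates the counting lower bounds on $d$ for $k=128$ and $N=2^{30}$, using $\log M\ge k\log(N/k)=2944$.

| Model | $B=1$ | $B=2$ | $B=3$ | $B=4$ |
|---|---|---|---|---|
| Documents and queries quantized ($2^{Bd}\ge M$) | 2944 | 1472 | 982 | 736 |
| Documents on a uniform grid | 420 | 343 | 301 | 270 |
| Documents on a learned codebook | 420 | 140 | 60 | 28 |

At $B=3$, the last row is already below the floor $k-1=127$. These numbers are only necessary conditions. Theorem 2 requires much larger $k$ and does not show that they are attainable.

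## 8 Limitations and Future Work

Theorem 2 assumes $k\ge2^{15B}$, and its constants are large. Some relation between the parameters is unavoidable, because distinct documents need $Bd\ge\log N$. We have not optimized the exponent $15$, and we do not know whether the same law holds up to $2^B\approx k$. The factor $2^{O(\sqrt B)}\ln k$ between our bounds also remains open.

The construction has a large dynamic range and relies on precise scoring. Its normalized margin is only guaranteed to be $2^{-(k\ln N)^{O(1)}}$. The packing bound of [21] forces the margin in dimension $O(k)$ to be polynomially small in $N/k$, but not this small. It would be useful to obtain the same document storage with an inverse-polynomial margin.

## 9 Conclusion

When only documents are quantized, the product $Bd$ does not determine retrieval capacity. On a uniform grid, $B$ bits reduce the dimension $k\ln(N/k)$ by a factor of at most $O(B+\ln k)$. For $k\ge2^{15B}$, a learned scalar codebook reduces it by $2^{B-O(\sqrt B)}$, down to the corpus-independent term. For $k\ge(\log N)^{30}$, dimension $O(k)$ is possible with $O(\ln\ln N)$ bits per stored coordinate.

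## A Proofs

All implied constants are absolute. Call a matrix $A$ **$t$-separating** if $Az\ne0$ for every nonzero real vector $z$ with at most $t$ negative entries. If $A=LU$ is $t$-separating, then so is $U$.

### Auxiliary Lemmas

**Lemma 1 (Certificates).** Let $A$ be an integer matrix with $m$ rows, columns $a_x$, and entries of absolute value at most $2^P$, where $P\ge0$. Fix signs $\sigma_x\in\{\pm1\}$. Suppose that $Az\neq0$ for every nonzero $z$ with $\sigma_xz_x\ge0$ for all $x$. Then there is $v\in\mathbb Z^m$ with
$$\|v\|_\infty\le m!\,2^{mP},\qquad \sigma_x\,a_x\cdot v\ge1\quad\text{for all }x .$$
Consequently, every such $z$ satisfies $\|z\|_1\le m\cdot m!\,2^{mP}\|Az\|_\infty$.

*Proof.* The convex hull of the vectors $\sigma_xa_x$ misses the origin, so the inequalities $\sigma_xa_x\cdot v\ge1$ have a real solution. Restrict $v$ to a maximal independent set of rows of $A$. The solution set is then a nonempty polyhedron containing no line, so it has a vertex. Express this vertex by Cramer's rule and multiply it by the absolute value of the denominator, which is a positive integer. The numerators are at most $m!\,2^{mP}$ in absolute value. Finally, $\|z\|_1\le v\cdot Az$. ∎

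In particular, the columns of a $k$-separating integer matrix support top-$k$ retrieval: take $\sigma_x=-1$ exactly on $S$, and put $v_S=-v$.

**Lemma 2 (Small sets).** Let $n\ge2$, $r,g\ge1$ and $1\le t\le n^{r+1}$ be integers. There is a $t$-separating matrix with $2^g$ columns and at most $6\cdot2^rt$ rows, whose entries are nonnegative integers with $O(rng)$ bits.

*Proof.* Index the columns by $0\le x<2^g$, and choose a prime $p$ with $2^g<p\le2^{g+1}$. Define $f\le r+1$ by $n^f\le t<n^{f+1}$. For $0\le e\le f$, let $y_e(x)\in\{0,\dots,p-1\}$ be the residue of $x^{n^e}$ modulo $p$. For $0\le j\le t$ with base-$n$ digits $j_e$, put
$$\mu_j(x)=\prod_e y_e(x)^{j_e}.$$
Then $\mu_j(x)\equiv x^j\pmod p$. By the Vandermonde determinant, any set of at most $t+1$ columns of $(\mu_j(x))$ is independent modulo $p$, and hence over $\mathbb R$.

Let the rows of $A$ be the distinct monomials in $y_0,\dots,y_f$ among the products $\mu_j\mu_{j'}$. There are at most
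$$(2n)^f(2t/n^f+1)\le6\cdot2^rt$$
of them. Each has degree at most $2n(r+2)$, which gives the bound on the entries.

Suppose that $Az=0$ and that the set $S$ of negative entries of $z$ has size at most $t$. For $x\notin S$, some linear combination $\mu$ of the $\mu_j$ vanishes on $S$ but not at $x$. Since $\sum_{x'}z_{x'}\mu(x')^2=0$ and all terms are nonnegative, $z_x=0$. Thus $z\le0$, and the row $\mu_0^2=1$ gives $z=0$. ∎

**Lemma 3 (Sparse projection).** Let $K,P\ge1$ and $L\ge2$ be integers, and let $E$ be a set with $|E|\le2^L$. Let $\mathcal F$ be a family of at most $2^{KP}$ subsets of $E$, each of size at most $K$, that is closed under taking subsets. There is a matrix with $4K$ rows and columns indexed by $E$ such that:

- its entries lie in $\{0,1,\dots,2^{P+5}\}$;
- each column has at most $8L$ nonzero entries;
- the columns in each member of $\mathcal F$ are linearly independent.

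*Proof.* For the support of each column, sample $8L$ rows uniformly and independently. For $1\le j\le K$, put $g_j=2\min(jL,K)$, so that $2j\le g_j\le2K$. The probability that $j$ given columns touch at most $g_j$ rows is at most
$$\binom{4K}{g_j}\Big(\frac{g_j}{4K}\Big)^{8Lj}\le e^{g_j}2^{g_j-8Lj}\le2^{-2Lj}.$$
Since $\sum_{j\ge1}2^{Lj}2^{-2Lj}<1$, we can fix supports for which any $j\le K$ columns touch at least $g_j$ rows.

Fill these supports with independent uniform elements of $\{1,\dots,R\}$, where $R=2^{P+5}$. Let $F\in\mathcal F$ have size $j$ and touch $g$ rows. If $F$ is minimally dependent, then some $j-1$ of these rows, restricted to $F$, have a one-dimensional kernel. This kernel is spanned by a vector with no zero entry, and the other rows are orthogonal to it.

Condition on a choice of $j-1$ rows with such a kernel. Each other touched row is orthogonal to the kernel with probability at most $1/R$, independently. Hence $F$ is minimally dependent with probability at most
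$$2^gR^{-(g-j)}\le(4/R)^{g/2}\le2^{-(P+3)\min(jL,K)}.$$
For $jL\le K$, sum over at most $2^{jL}$ sets of size $j$. For the larger sets, sum over $\mathcal F$. The total is at most $\sum_{j\ge1}2^{-2jL}+2^{-3K}<1$. So for some choice of entries, no member of $\mathcal F$ contains a minimally dependent set. ∎

**Lemma 4 (Spreading sums over coordinates).** Let $\mathcal C\subset\mathbb R$ be finite with $0\in\mathcal C$. Suppose that $A$ has $m$ rows and that each column is a sum of at most $w$ terms $\xi e_p$, where $\xi\in\mathcal C$ and $e_p$ is a coordinate vector. Repetitions are allowed. Then $A=LU$, where $U$ has entries in $\mathcal C$, has $O(m+w^3+|\mathcal C|^3)$ rows, and has columns that are permutations of one another.

*Proof.* Let $q$ be the least prime that is at least $\max(m^{1/3},w,|\mathcal C|)$. After adding zero rows, index the rows of $A$ by $\mathbb F_q^3$. Consider the $q^3$ lines with directions $(1,s,s^2)$, $s\in\mathbb F_q$. Each point lies on $q$ of them, and any three distinct directions are linearly independent.

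Index the rows of $U$ by the points and these lines, and define the real linear map
$$Le_p=-e_p,\qquad Le_\ell=\sum_{p\in\ell}e_p .$$
For $p\in\ell$, put $R(p,\ell)=\{\ell\}\cup(\ell\setminus\{p\})$. The vector equal to $\xi$ on $R(p,\ell)$ and zero elsewhere is mapped to $\xi e_p$.

For each column, choose a line for each of its terms in turn, keeping the sets $R(p,\ell)$ disjoint. An earlier line $\ell'$ excludes at most one line through the current point $p$:

- If $p\in\ell'$, every other line through $p$ meets $\ell'$ only at $p$, and $p\notin R(p,\ell)$.
- If $p\notin\ell'$, two lines through $p$ meeting $\ell'$ would give three distinct coplanar directions.

There are at most $w-1<q$ earlier lines, so a choice is always available. This gives $A=LU$ with entries in $\mathcal C$ and at most $q^2$ nonzero entries in each column of $U$.

Finally, add $q^2$ coordinates for each nonzero $\xi\in\mathcal C$, and let $L$ vanish on them. Fill them with $\xi$ and $0$ so that $\xi$ occurs exactly $q^2$ times in every column. The number of rows is at most $3q^3$. ∎

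**Lemma 5 (Enlarging the corpus).** Let $h\ge6$ be an integer, and let $U$ be $k$-separating with $k2^h$ columns. There is a $k$-separating matrix with $N$ columns, each of which is a concatenation of $D=O(1+\log(N/k)/h)$ columns of $U$.

*Proof.* Put $Y=k2^h$, $D'=2+\lceil2\log(N/k)/h\rceil$ and $D=2D'$. Choose independent uniformly random maps $f_1,\dots,f_D:[N]\to[Y]$.

Let $V\subseteq[N]$ have size $s$, with $2\le s\le2k$. If $|f_j(V)|\le s/2$, then at least half of the elements of $V$ collide with earlier ones. This has probability at most $2^s(s/Y)^{s/2}=(4s/Y)^{s/2}$. The probability that it happens for all $j$, for some $V$ of size $s$, is at most
$$\Big[\frac{eN}s\Big(\frac{4s}Y\Big)^{D'}\Big]^s\le\Big[\frac{4eN}Y\Big(\frac8{2^h}\Big)^{D'-1}\Big]^s\le\Big[\frac Nk\,2^{-h(D'-1)/2}\Big]^s\le8^{-s}.$$
We may therefore fix maps for which every such $V$ has $|f_j(V)|>|V|/2$ for some $j$. Let column $x$ be the concatenation of columns $f_1(x),\dots,f_D(x)$ of $U$.

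Suppose that a nonzero kernel vector $z$ has at most $k$ negative entries. Summing $z$ over the fibers of $f_j$ gives a kernel vector of $U$ with at most $k$ negative entries, which must be zero. Thus the positive and negative supports of $z$ are nonempty and have the same image under every $f_j$.

Let $V$ consist of the smaller support and equally many elements of the other. Then $2\le|V|\le2k$ and $|f_j(V)|\le|V|/2$ for all $j$, a contradiction. ∎

### The Layered Construction

**Proposition 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $r\ge1$ be an integer, let $n\ge2$ be a power of two, put $h=n^r$, and suppose that $C_0r^3n^{r+3}\le k^{1/15}$. Then there is a $k$-separating matrix with $k2^h$ columns and $O(r2^rk)$ rows whose entries take at most $C_0r^3n^{r+3}$ values. Each value is zero or $2^e$ for an integer $0\le e\le k^{O(1)}$, and the columns are permutations of one another.

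*Proof.* Put $\kappa=k^{1/15}$ and $T=nh$. By hypothesis, $2^r\le h\le T\le\kappa$.

**Step 1: Layers.** Index the columns by the leaves of $k$ complete binary trees of depth $h$. For a real vector $z$ on the leaves and a node $v$, let $z(v)$ be the sum of $z$ over the leaves below $v$. A node counts as lying below itself.

For $1\le i\le r$, an *interval of order $i$* is $[a,b]=[jn^i,(j+1)n^i]\subseteq[0,h]$, with $j$ an integer. Its *cuts* are the $n$ depths
$$a,\quad a+n^{i-1},\quad\dots,\quad b-n^{i-1}.$$
Every multiple of $n^{i-1}$ in $[0,h)$ is a cut of exactly one interval of order $i$.

For $t\in\{1,2,4,\dots,T\}$, let $\Phi_{i,t}$ be the matrix of Lemma 2 with $g=n^i$, with its columns indexed by $\{0,1\}^{n^i}$. We define linear maps of $z$, called *layers*. Each layer has one *block* of coordinates for every node at a given depth.

- For $0\le\ell\le h$, the *mass layer* at depth $\ell$ has the one-coordinate block $z(v)$ at each node $v$ of depth $\ell$.
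- For a cut $\ell$ of an interval $[a,b]$ of order $i$, and for each $t$, the layer $(\ell,i,t)$ has the following block at each node $v$ of depth $\ell$:
$$\sum_{w\text{ at depth }b\text{ below }v}z(w)\,\Phi_{i,t}(w_{a+1},\dots,w_b).\tag{1}$$
Here $w_1,\dots,w_b$ are the bits of the path to $w$, and $\Phi_{i,t}(\cdot)$ denotes a column.

Order the layers by increasing depth. At equal depth, put the mass layer first, and order the others by decreasing $i$ and then by increasing $t$. Call the resulting nonnegative integer matrices $F_1,\dots,F_\Lambda$. The last one is the identity. The mass layers form *group $0$*, and the layers $(\ell,i,t)$ form *group $i$*.

**Step 2: Most blocks are negligible.** Let $0<\theta<1$. Let $z\ne0$ have a set $S$ of negative entries with $|S|\le k$. Scale $z$ by a positive number so that
$$y=(\theta^\lambda F_\lambda z)_{\lambda\le\Lambda}\quad\text{satisfies}\quad\|y\|_\infty=1 .$$
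Write $X\lesssim X'$ for $X\le2^{k^{O(1)}}X'$, with a factor independent of $\theta$ and $z$. The number of nodes and the entries of the $F_\lambda$ are $\lesssim1$. Call a block of $y$ *negligible* if its norm is $\lesssim\theta$.

Call a node *active* if it has an element of $S$ below it. For a node $v$ at a cut of an interval $[a,b]$ of order $i$, let $c_i(v)$ be the number of active nodes at depth $b$ below $v$. Call $v$ *$i$-heavy* if $c_i(v)>T$, and *$i$-light* otherwise. Within an interval, the *parent* of a node means its ancestor at the preceding cut, and *children* and *siblings* are defined accordingly.

We use two observations.

**(A)** If $v$ is inactive, then its block in every layer $(\ell,i,t)$ is negligible.

Indeed, $z\ge0$ below $v$, so (1) has norm $\lesssim z(v)$. The mass layer at the same depth has an earlier index $\lambda$, and $z(v)\le\theta^{-\lambda}$.

**(B)** Let $\lambda$ be the index of the layer $(\ell,i,t)$, with interval $[a,b]$, and let $v$ at depth $\ell$ satisfy $c_i(v)\le t$. Then $|z(w)|\lesssim\theta^{-\lambda}$ for every $w$ below $v$ of depth at most $b$. Consequently, every block of a later layer that involves only these masses is negligible.

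Indeed, (1) is $\Phi_{i,t}$ applied to the vector of the masses $z(w)$ at depth $b$ below $v$, padded with zeros. Only active nodes can have negative mass, so this vector has at most $t$ negative entries. Lemma 1 bounds its $\ell_1$ norm as claimed. The masses at smaller depths are sums of its entries.

Call the block of $v$ in layer $(\ell,i,t)$ *exposed* if $t<2c_i(v)$ and one of the following holds:

(a) $\ell$ is the first cut of its interval, and either $i=r$ or $v$ is $(i+1)$-heavy;

(b) $\ell$ is a later cut, and the parent of $v$ is $i$-heavy.

Every other block of this layer is negligible:

- If $c_i(v)=0$, use (A).
- If $t\ge2c_i(v)>0$, use (B) for the layer $(\ell,i,t/2)$.
- If $\ell$ is a first cut and (a) fails, use (B) for $(\ell,i+1,T)$.
- If $\ell$ is a later cut and (b) fails, use (B) for the parent and the layer $(\ell-n^{i-1},i,T)$.

There is one more source of negligible blocks. By (1), the unweighted blocks of a full set of siblings add up to the unweighted block of their parent with the same $i$ and $t$. The parent's layer is earlier, so the siblings' blocks of $y$ have a negligible sum. Hence an exposed block of type (b) is negligible if no sibling has an exposed block in that layer.

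*Keep* all the remaining exposed blocks. In group $0$, keep the roots and the two nodes immediately below each $1$-heavy node. The other mass blocks are negligible by (B), applied with $i=1$ and $t=T$ to the node immediately above. Thus every block that is not kept is negligible.

**Step 3: Few coordinates are kept.** Fix $1\le i\le r$. For one interval $[a,b]$ of order $i$, sum $c_i(u)-1$ over the active nodes $u$ at depth $a$. The result is the increase in the number of active nodes from depth $a$ to depth $b$. Summing over the intervals gives
$$\sum_{u\text{ active at a first cut}}(c_i(u)-1)\le k .\tag{2}$$
Since $c_i(u)\ge2$ for heavy $u$, it follows that
$$\sum_{u\ i\text{-heavy at a first cut}}c_i(u)\le2k .\tag{3}$$
Within each interval, the $i$-heavy nodes form trees whose roots are the nodes in (3). Below such a root $u$, each cut has at most $c_i(u)/T$ heavy nodes. Hence
$$\#\{i\text{-heavy nodes}\}\le2nk/T=2k/h\le k .\tag{4}$$

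Give a block in layer $(\ell,i,t)$ the cost $t$. Because $t$ runs over powers of two, the exposed blocks of a node $v$ in group $i$ cost at most $\min(4c_i(v),2T)$ in total. The kept blocks in group $i$ are of four kinds.

1. *Type (a).* If $i=r$, these are at roots and cost at most $4k$. Otherwise they are at $(i+1)$-heavy nodes. By (2), and by (4) for order $i+1$, they cost at most $4(k+k)=8k$.

2. *Type (b), at a light node.* Within one interval, the light children of heavy nodes have disjoint subtrees. By (3), all their exposed blocks cost at most $8k$.

3. *Type (b), at a heavy node with a heavy sibling.* By (3), the trees of heavy nodes have at most $2k/T$ leaves in total. In a rooted tree, the number of nodes with a sibling is less than twice the number of leaves. The cost is therefore at most $(4k/T)\cdot2T=8k$.

4. *Type (b), at a heavy node with no heavy sibling.* Since the block is kept, a light sibling has an exposed block in the same layer. Charge the cost to that block. No block is charged twice, so the cost is at most $8k$.

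The total cost is at most $32k$. A block of cost $t$ has at most $6\cdot2^rt$ coordinates, so group $i$ has at most
$$K=192\cdot2^rk$$
kept coordinates. By (4), group $0$ has at most $3k\le K$.

**Step 4: Projection.** For $0\le i\le r$, let $E_i$ be the set of coordinates of group $i$. There are fewer than $k2^{h+1}$ nodes, and each carries at most $12\cdot2^rT\le12\kappa^2$ coordinates of $E_i$. Thus $\log|E_i|=O(h+\log k)=O(\kappa)$.

Let $\mathcal F_i$ consist of the sets $F\subseteq E_i$ with $|F|\le K$ that have the following property. There is a set $H$ of at most $4k/h$ nodes such that every coordinate in $F$ is located at a root or at most $n^i$ levels below a node of $H$.

This family is closed under subsets and does not depend on $z$ or $\theta$. It contains the set of kept coordinates of group $i$: by (4), we may take for $H$ the heavy nodes of those orders among $i$ and $i+1$ that lie in $\{1,\dots,r\}$.

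There are at most $(k2^{h+1})^{4k/h}=2^{O(k\log k)}$ choices of $H$. Each choice makes $2^{O(n^i+\log k)}$ coordinates available. Hence
$$|\mathcal F_i|\le2^{KP_i},\qquad P_i=O(n^i+\log k).$$
Lemma 3 gives a matrix $G_i$ with $4K$ rows whose columns are independent on every member of $\mathcal F_i$. Its entries have $O(n^i+\log k)$ bits, and each column has $O(\kappa)$ nonzero entries.

For a layer $\lambda$ in group $i$, let $G^{(\lambda)}$ consist of the columns of $G_i$ that belong to this layer. Let $A$ be obtained by stacking the $r+1$ matrices
$$\sum_{\lambda\text{ in group }i}\theta^\lambda G^{(\lambda)}F_\lambda\qquad(0\le i\le r).$$
It has $4K(r+1)=O(r2^rk)$ rows.

Suppose that $Az=0$ for a vector $z$ as in Step 2. Then $G_i(y|_{E_i})=0$ for every $i$. Let $y_i'$ be the kept part of $y|_{E_i}$. The other blocks are negligible, so $\|G_iy_i'\|_\infty\lesssim\theta$. The columns of $G_i$ on the kept coordinates are independent, so Lemma 1 gives $\|y_i'\|_1\lesssim\theta$. Therefore
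$$1=\|y\|_\infty\lesssim\theta .$$
This is false for $\theta=2^{-k^{C_1}}$, where $C_1$ is a sufficiently large absolute integer. For this $\theta$, the matrix $A$ is $k$-separating.

**Step 5: The codebook.** Let $\beta$ be a power of two with $\kappa\le\beta\le2\kappa$. For a layer $\lambda$ in group $i$, the entries of $G^{(\lambda)}F_\lambda$ are nonnegative integers with $O(rn^{i+1}+\log k)$ bits. They therefore have at most $J_\lambda=O(rn^{i+1})$ digits in base $\beta$.

Group $0$ has $h+1$ layers. Group $i\ge1$ has $n^{r-i+1}(1+\log T)=O(rn^{r-i+2})$ layers. Hence the set
$$\mathcal C=\{0\}\cup\{\theta^\lambda\beta^j:\ 1\le\lambda\le\Lambda,\ 0\le j<J_\lambda\}$$
has at most $1+\sum_\lambda J_\lambda=O(r^3n^{r+3})$ elements. The estimates so far used only $2^r\le h\le T\le\kappa$, so their constants do not depend on $C_0$. Choose $C_0$ large enough that
$$1+\sum_\lambda J_\lambda\le C_0r^3n^{r+3}\le\kappa .$$

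A column of $F_\lambda$ is supported in one block, so it has $O(\kappa^2)$ nonzero entries. A column of $G^{(\lambda)}F_\lambda$ thus has $O(\kappa^3)$ nonzero entries. Each of these is a sum of at most $\beta J_\lambda$ powers $\beta^j$ with $j<J_\lambda$. Every column of $A$ is therefore a sum of
$$w=O\Big(\kappa^3\beta\sum_\lambda J_\lambda\Big)=O(\kappa^5)=O(k^{1/3})$$
terms $\xi e_p$ with $\xi\in\mathcal C$.

By Lemma 4, $A=LU$, where $U$ has entries in $\mathcal C$, has $O(r2^rk)$ rows, and has columns that are permutations of one another. Since $A$ is $k$-separating, so is $U$. The matrix $\theta^{-\Lambda}U$ has all the stated properties. ∎

### Proof of Proposition 1

Among all $k$-sets $S'$, the total score $v_S\cdot\sum_{i\in S'}u_i$ is maximized only at $S'=S$. So no other $k$-set has the same sum as $S$. ∎

### Proof of Theorem 1

In one block of a product code, a sum of $k$ documents is determined by how often each codeword occurs. It therefore has at most $(k+1)^{2^B-1}$ possible values. In one coordinate of a uniform code, it has at most $k(2^B-1)+1$ possible values. Proposition 1 and $M\ge(N/k)^k$ give (i) and (ii).

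Now fix $k$ documents. Since $N\ge2k$, every subset of them extends to a $k$-set by adding documents from outside these $k$. They are therefore shattered by affine halfspaces, which gives $d\ge k-1$. ∎

### Proof of Theorem 2

Put $r=\lceil3/\varepsilon\rceil\ge3$.

Suppose first that $2^B<C_0r^32^{r+3}$, so that $2^B=2^{O(1/\varepsilon)}$. Apply Lemma 5 with $h=6$ to the identity matrix of size $64k$. This gives a binary $k$-separating matrix with $O(k\ln(N/k))$ rows, which is within the claimed bound when $C$ is large enough.

Otherwise, let $n\ge2$ be the largest power of two with $C_0r^3n^{r+3}\le2^B$. Since $2^B\le k^{1/15}$, Proposition 2 applies, and $h=n^r\ge8$. By the maximality of $n$ and the inequality $r/(r+3)\ge1-\varepsilon$,
$$h\ \ge\ 2^{-r}\Big(\frac{2^B}{C_0r^3}\Big)^{r/(r+3)}\ \ge\ \frac{2^{(1-\varepsilon)B}}{C_0r^32^r}.$$
Lemma 5 now gives a $k$-separating matrix with $N$ columns, at most $2^B$ distinct entries, and
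$$d=O\Big(r2^rk\Big(1+\frac{\log(N/k)}h\Big)\Big)\le C^{1/\varepsilon}\Big(k+\frac{k\ln(N/k)}{2^{(1-\varepsilon)B}}\Big)$$
rows.

In both cases, take the columns as the documents. Concatenation preserves properties (i) and (ii). Also $d\le(k\ln N)^{O(1)}$, where in the second case we use $2^r\le k$. The entries are integers with $k^{O(1)}$ bits, so Lemma 1 supplies a query satisfying (iii) for every $k$-set. ∎

### Proof of Corollary 1

For (i), we have $2^{15B}\le(\log N)^{30}\le k$, so Theorem 2 applies with $\varepsilon/2$ in place of $\varepsilon$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, we have $2^{(1-\varepsilon/2)B}\ge\frac12\log N$. The dimension is therefore $O_\varepsilon(k)$.

Under the additional assumption, $\ln(N/k)=(1-o(1))\ln N$. For (ii), Theorem 1(i) gives $d_{\rm learn}/k\ge(\ln N)^{\varepsilon-o(1)}$. For (iii), Theorem 1(ii) gives $B+\log k=\Omega(\ln N)$, and $\log k=o(\ln N)$. ∎
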